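\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\score}{\boldsymbol{s}_{\boldsymbol{\theta}}}

\title{Outlier-robust Diffusion Posterior Sampling\\ without Stochastic Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion models serve as priors in Bayesian inverse problems, where a measurement steers the sampler through a guidance term. Yang et al.\ (2026) proved that down-weighting large residuals makes the sampler \emph{outlier-robust}: the KL divergence between its outputs on clean and corrupted measurements is bounded, however large the corruption. Their proof rests on Girsanov's theorem. We give a short proof of the same theorem, with the same constant, that uses no stochastic calculus. We subtract the unguided drift from the trajectory and \emph{delay the guidance by one time step}. Each increment is then a mixture of Gaussians with small means, and the result follows from the formula for the divergence between two Gaussians. The argument needs no smoothness of the guidance, no convergence theorem for a numerical scheme, and no uniqueness theorem for the guided equation.
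\end{abstract}

\section{Introduction}
\label{sec:intro}

A Bayesian inverse problem asks for the distribution of an unknown signal $\bx$ given a noisy measurement $\by=F\bx+\boldsymbol{\epsilon}$ \citep{stuart2010}. Diffusion posterior sampling \citep{chung2023} approximates this distribution by adding a likelihood gradient to the reverse dynamics of a diffusion model \citep{song2021}. With a Gaussian likelihood, one corrupted entry of $\by$ can make that gradient arbitrarily large. The robust diffusion posterior (RDP) of \citet{yang2026} therefore weights each residual. Their main result, Theorem~3.2, bounds the influence of $\by$ on the output of RDP uniformly in $\by$. This paper gives a simpler proof of that theorem.

\paragraph{On Proofs by Change of Measure.}
The original proof has two parts. A one-line differentiation shows that the guidance is bounded; we keep this observation. The substantial part passes from bounded guidance to bounded KL divergence, and is imported as a form of Girsanov's theorem \citep[Theorem~D.4]{yang2026}. Behind that statement lie the It\^o integral, exponential martingales, Novikov's criterion, and the identification of the transformed measure with the law of the second sampler. Related entropy bounds are proved in the same way \citep[Proposition~1]{lehec2013}, or by differentiating along Fokker--Planck equations \citep{chourasia2021}, which calls for regularity of the densities.

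\paragraph{On Proofs by Discretization.}
The closest earlier arguments come from differential privacy. \citet{ganesh2020} and \citet{ganesh2022} compare Langevin processes by summing Gaussian divergences over small steps and letting the step size vanish. We borrow this plan. Those works treat smooth potentials, for which the Euler scheme converges to the diffusion. The guidance of RDP contains the Jacobian of the score network and the derivative of the weight, so it need not be Lipschitz, or even continuous. Convergence of its Euler scheme would be a separate theorem. We avoid that question by delaying the guidance along the \emph{exact} trajectory. If the guidance is bounded by $M$, a delay of $h$ changes its integral by at most $Mh$ on every sample path. Delayed averages are themselves a classical device for approximating adapted processes \citep[Section~3.2]{karatzas1991}, and \citet{boue1998} use approximation by simple drifts together with Girsanov's theorem. Here the delay takes the place of that theorem.

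\paragraph{Contributions.}
The theorem is due to \citet{yang2026}, and our lemma can also be deduced from Girsanov's theorem. What we contribute is the proof.
\begin{itemize}
\item We bound the divergence between two Brownian motions with bounded adapted drifts by a finite-dimensional Gaussian calculation (Lemma~\ref{lem:delay}).
\item We deduce the full robustness theorem by a deterministic change of variables (Theorem~\ref{thm:main}). Beyond the textbook properties of KL divergence recalled in Appendix~\ref{app:prelim}, the only tool is the contraction principle.
\end{itemize}

\section{Background}
\label{sec:background}

This section fixes the setting of \citet{yang2026}. Norms are Euclidean for vectors and operator norms for matrices.

\subsection{Bayesian Inverse Problems}

The prior is supported on a compact subset of $\R^{d_x}$, the measurement model is a matrix $F\in\R^{d_y\times d_x}$, and the nominal likelihood is $\N(F\bx,\sigma_y^2\bI)$. Let $\by_*$ be a noiseless measurement. For a method that returns a distribution $p(\cdot\mid\by)$, the posterior influence function \citep{duran2024} is
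\[
\mathrm{PIF}_{\by_*}(\by)=\KL\bigl(p(\cdot\mid\by_*)\,\|\,p(\cdot\mid\by)\bigr).
\]
Outlier robustness means that this function is bounded on $\R^{d_y}$.

\subsection{Diffusion Models for Inverse Problems}

Fix times $0<\delta<T$ and a noise schedule $0\le\beta(t)\le\beta_{\max}$, and put $\alpha(t)=\exp(-\int_0^t\beta)$. A score network $\score$ gives the denoiser
\[
\hat{\bx}_0(\bx,t)=\alpha(t)^{-1/2}\bigl(\bx+(1-\alpha(t))\,\score(\bx,t)\bigr).
\]
All coefficients are Borel measurable. We use the first of the two assumptions of \citet{yang2026}. The second, on the accuracy of the network, is not needed.

\begin{assumption}
\label{ass:score}
For each $t\in[\delta,T]$, the map $\score(\cdot,t)$ is $C^1$, and $\|\nabla_{\bx}\score\|\le L_s$ on $\R^{d_x}\times[\delta,T]$.
\end{assumption}

\paragraph{Posterior Sampling with Weighted Guidance.}
Given a differentiable weight $w\colon\R\to\R$, RDP uses the loss
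\begin{equation}
\label{eq:loss}
\ell_{\by}(\bx,t)=\sum_{i=1}^{d_y}\rho(r_i),\qquad
r_i=y_i-[F\hat{\bx}_0(\bx,t)]_i,\qquad
\rho(r)=\frac{r^2w(r)}{2\sigma_y^2}.
\end{equation}
It draws $\bx_T\sim\N(\boldsymbol{0},\bI)$ and runs
\begin{equation}
\label{eq:sampler}
\mathrm{d}\bx_t=-\beta(t)\Bigl[\frac{\bx_t}{2}+\score(\bx_t,t)-\nabla_{\bx}\ell_{\by}(\bx_t,t)\Bigr]\mathrm{d}t+\sqrt{\beta(t)}\dd\boldsymbol{w}_t
\end{equation}
backward from $T$ to $\delta$. The law of $\bx_\delta$ is denoted $p_\delta^{(\ell)}(\cdot\mid\by)$. As in the original statement, the sampler is taken as given: for each $\by$ we fix any weak solution of \eqref{eq:sampler}. The noise is additive, so \eqref{eq:sampler} is an ordinary integral equation driven by a Gaussian path. This suggests the question:
\begin{center}
\textit{Does the robustness of RDP follow directly from the divergence between two Gaussians?}
\end{center}

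\section{Method}
\label{sec:method}

Section~\ref{subsec:stability} treats a sampler that has only noise and guidance. Section~\ref{subsec:rdp} reduces RDP to that case. The divergence between two random objects always means the divergence between their laws.

\subsection{Stability under Bounded Guidance}
\label{subsec:stability}

Let $\mathcal{C}=C([0,V];\R^{d_x})$ with the uniform norm. Call a process $Y$ an \emph{$M$-guided Brownian motion} if, for some filtration $(\mathcal{F}_v)$,
\begin{equation}
\label{eq:guided}
Y_v=Y_0+B_v+\int_0^v u_q\dd q,\qquad 0\le v\le V,
\end{equation}
where $Y_0\sim\N(\boldsymbol{0},\bI)$ is $\mathcal{F}_0$-measurable, $B$ is a standard $(\mathcal{F}_v)$-Brownian motion, and $u$ is progressively measurable with $\|u\|\le M$.

\begin{lemma}
\label{lem:delay}
Any two $M$-guided Brownian motions $Y$ and $Y'$, regarded as random elements of $\mathcal{C}$, satisfy
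\[
\KL(Y\,\|\,Y')\le 2M^2V.
\]
\end{lemma}

The proof is in Appendix~\ref{app:lemma}. The one obstacle is that the guidance reacts to the noise within each time step, so the two parts of an increment are dependent. Pairing the noise of each step with the guidance of the \emph{previous} step makes them independent. A step of length $h$ then costs at most $(2Mh)^2/(2h)=2M^2h$, and there are $V/h$ steps.

\subsection{Robust Diffusion Posterior}
\label{subsec:rdp}

The unguided drift in \eqref{eq:sampler} is Lipschitz and does not involve $\by$. The output of RDP is therefore a continuous function of a guided Brownian motion, and the function is the same for all measurements. This gives the main theorem.

\begin{theorem}[Theorem 3.2 of \citealp{yang2026}]
\label{thm:main}
Let Assumption~\ref{ass:score} hold, and suppose that
\begin{equation}
\label{eq:weight}
\sup_{r\in\R}|r\,w(r)|<\infty\qquad\text{and}\qquad\sup_{r\in\R}|r^2w'(r)|<\infty .
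\end{equation}
Put $K=\sup_r|\rho'(r)|$ and $L_0=e^{T\beta_{\max}/2}(1+L_s)$. Then $K<\infty$, and for all $\by_*,\by\in\R^{d_y}$,
\[
\KL\bigl(p_\delta^{(\ell)}(\cdot\mid\by_*)\,\|\,p_\delta^{(\ell)}(\cdot\mid\by)\bigr)
\le 2(T-\delta)\,\beta_{\max}\,L_0^2K^2\|F\|^2d_y .
\]
In particular, RDP is outlier-robust.
\end{theorem}

The proof is in Appendix~\ref{app:theorem}. The constant is the one obtained in the original proof.

\paragraph{Reading of the statement.}
We have stated the hypotheses as they are used in the original proof, where the bounds \eqref{eq:weight} are uniform in $r$ and the loss \eqref{eq:loss} omits the normalizing constant of the Gaussian likelihood. Appendix~\ref{app:supp} shows that uniformity cannot be dropped and how to restore that constant. It also covers the reweighted prior, which \citet{yang2026} denote by the same symbol $p_\delta^{(\ell)}$.

\section{Conclusion}

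Outlier robustness of RDP follows from a comparison of two Gaussians. Subtracting the unguided drift removes the unbounded part of the dynamics, and a one-step delay separates the guidance from the noise. Together these replace the change of measure in the original proof, with no added hypothesis and no loss in the constant.

\paragraph{Limitations.}
The argument uses only the size of each guidance term. Its bound therefore does not tend to zero as $\by\to\by_*$, and we do not reprove the separate stability estimate of \citet[Lemma~3.1]{yang2026}. Like the original theorem, ours concerns a fixed weight $w$ and does not cover the quantile-adaptive threshold used in their experiments.

\appendix

\section{Preliminaries on KL Divergence}
\label{app:prelim}

We use the formula $\KL(\N(a,h\bI)\,\|\,\N(a',h\bI))=\|a-a'\|^2/(2h)$ and four standard facts about probability measures on Polish spaces.
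\begin{itemize}
\item \textbf{Convexity.} $\KL\bigl(\int P_a\,\mu(\mathrm{d}a)\,\big\|\,\int P_{a'}\,\mu'(\mathrm{d}a')\bigr)\le\sup_{a,a'}\KL(P_a\|P_{a'})$ for probability measures $\mu,\mu'$ on the index set.
\item \textbf{Data processing.} $\KL(\Phi(Y)\,\|\,\Phi(Y'))\le\KL(Y\|Y')$ for continuous $\Phi$.
\item \textbf{Lower semicontinuity.} If $P_n\to P$ and $Q_n\to Q$ weakly, then $\KL(P\|Q)\le\liminf_n\KL(P_n\|Q_n)$.
\item \textbf{Chain rule.} For laws $P,Q$ of a vector $(z_0,\dots,z_n)$ with positive densities,
\[
\KL(P\|Q)=\KL(P_{z_0}\|Q_{z_0})+\sum_{k=0}^{n-1}\mathbb{E}_P\,\KL\bigl(P_{z_{k+1}\mid z_0,\dots,z_k}\,\|\,Q_{z_{k+1}\mid z_0,\dots,z_k}\bigr).
\]
\end{itemize}
The chain rule comes from factoring the densities and taking logarithms. The other three can be read off the Donsker--Varadhan formula $\KL(P\|Q)=\sup_f\{\int f\dd P-\log\int e^f\dd Q\}$, where $f$ ranges over bounded continuous functions \citep[Lemma~1.4.3]{dupuis1997}. Indeed, the expression in braces is convex and weakly continuous in $(P,Q)$, and $f\circ\Phi$ is again bounded and continuous.

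\section{Proof of Main Results}
\label{app:proofs}

\paragraph{Notation and setup.}
We measure time by the variance injected so far, $v=\int_t^T\beta$. It runs from $0$ to $V=\int_\delta^T\beta\le(T-\delta)\beta_{\max}$, and we assume $V>0$, since otherwise both divergences to be bounded are zero. Let $t(v)$ be the largest $t\in[\delta,T]$ with $\int_t^T\beta=v$. The sampler does not move while $v$ is constant, so zeros of $\beta$ are harmless. For $X_v=\bx_{t(v)}$, equation \eqref{eq:sampler} reads
\begin{equation}
\label{eq:clock}
X_v=X_0+B_v+\int_0^v u_q\dd q+\int_0^v b(X_q,q)\dd q,
\end{equation}
where
\[
u_v=-\nabla_{\bx}\ell_{\by}(X_v,t(v)),\qquad b(\bx,v)=\frac{\bx}{2}+\score(\bx,t(v)).
\]
Here $X$ is continuous and adapted to a filtration for which $B$ is a standard Brownian motion, so $u$ is progressively measurable. The output is $X_V=\bx_\delta$.

\subsection{Proof of Lemma~\ref{lem:delay}}
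\label{app:lemma}

\begin{proof}
Let $h=V/n$, set $u_q=0$ for $q<0$, and delay the guidance by one step:
\[
Z_k=Y_0+B_{kh}+\int_{-h}^{(k-1)h}u_q\dd q,\qquad k=0,\dots,n.
\]
Define $Z'$ from $Y'$ in the same way. Then
\[
Z_{k+1}-Z_k=\int_{(k-1)h}^{kh}u_q\dd q+\bigl(B_{(k+1)h}-B_{kh}\bigr).
\]
The integral has norm at most $Mh$ and is $\mathcal{F}_{kh}$-measurable, as are $Z_0,\dots,Z_k$. The Brownian increment is independent of $\mathcal{F}_{kh}$. Hence, given any value of $(Z_0,\dots,Z_k)$, the law of $Z_{k+1}-Z_k$ is a mixture of Gaussians $\N(a,h\bI)$ with $\|a\|\le Mh$. The same holds for $Z'$. By convexity, the divergence between any two such mixtures is at most $(2Mh)^2/(2h)=2M^2h$. Since $Z_0$ and $Z'_0$ are both standard Gaussian, the chain rule gives
\[
\KL(Z\,\|\,Z')\le n\cdot 2M^2h=2M^2V.
\]
By data processing, the same bound holds for the polygonal paths through the points $(kh,Z_k)$ and $(kh,Z'_k)$. We have $\|Z_k-Y_{kh}\|\le Mh$ and $Y$ is continuous, so the first polygon converges uniformly to $Y$ as $n\to\infty$, on every sample path. Likewise the second converges to $Y'$. Their laws therefore converge weakly, and lower semicontinuity completes the proof.
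\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:theorem}

\begin{proof}
\emph{The guidance is bounded.}
By \eqref{eq:weight}, $\rho'(r)=(2rw(r)+r^2w'(r))/(2\sigma_y^2)$ is bounded. The denoiser has Jacobian $J=\alpha^{-1/2}(\bI+(1-\alpha)\nabla_{\bx}\score)$, of norm at most $L_0$. Thus, for every $\by$,
\begin{equation}
\label{eq:M}
\|\nabla_{\bx}\ell_{\by}\|=\bigl\|J^\top F^\top(\rho'(r_i))_{i\le d_y}\bigr\|\le L_0\|F\|K\sqrt{d_y}=:M.
\end{equation}
So the first three terms on the right of \eqref{eq:clock} form an $M$-guided Brownian motion $Y$.

\emph{The trajectory is a fixed continuous function of $Y$.}
This is the usual solution map for additive noise (cf.\ \citealp[Section~5.6]{dembo1998}), and we include the argument. Equation \eqref{eq:clock} says that $X=Y+\Gamma(X)$, where $\Gamma(x)_v=\int_0^v b(x_q,q)\dd q$. The drift $b$ is Lipschitz in space with constant $L=L_s+\frac12$. It is integrable along a solution, hence along every continuous path, so $\Gamma$ maps $\mathcal{C}$ to itself. In the equivalent norm $\sup_v e^{-2Lv}\|x_v\|$, the map $\Gamma$ is $\frac12$-Lipschitz, because $e^{-2Lv}\int_0^vLe^{2Lq}\dd q\le\frac12$. For each $\eta\in\mathcal{C}$, the equation $x=\eta+\Gamma(x)$ therefore has a unique solution $\Phi(\eta)$, and $\Phi$ is $2$-Lipschitz in that norm. Thus $X=\Phi(Y)$, and $\Phi$ does not depend on the measurement.

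Now let $Y$ and $Y'$ correspond to $\by_*$ and $\by$. Data processing and Lemma~\ref{lem:delay} give
\[
\KL\bigl(p_\delta^{(\ell)}(\cdot\mid\by_*)\,\|\,p_\delta^{(\ell)}(\cdot\mid\by)\bigr)
=\KL\bigl(\Phi(Y)_V\,\|\,\Phi(Y')_V\bigr)\le\KL(Y\,\|\,Y')\le 2M^2V.
\]
Since $V\le(T-\delta)\beta_{\max}$, this is the stated bound.
\end{proof}

\section{Supplementary Remarks on the Statement}
\label{app:supp}

These remarks match Theorem~\ref{thm:main} to the wording of \citet{yang2026}. The proof above does not use them.

\begin{itemize}
\item \textbf{Uniformity in $r$.} The printed theorem asks that $|rw(r)|$ and $|r^2w'(r)|$ be finite for each $r$, while its proof uses \eqref{eq:weight}. The uniform reading is the only tenable one, because pointwise finiteness admits $w\equiv1$. With this weight, take $d_x=d_y=F=\sigma_y=1$, $\beta\equiv1$ and $\score(x,t)=-x$. The total drift in \eqref{eq:clock} is $-(\frac12+\alpha)x+\sqrt{\alpha}\,y$. The output is then $\N(cy,\gamma^2)$ with $c,\gamma>0$ independent of $y$, and its influence function $c^2(y-y_*)^2/(2\gamma^2)$ is unbounded.

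\item \textbf{Normalization and temperature.} Keeping the constant $\kappa=\frac12\log(2\pi\sigma_y^2)$ in the weighted log-likelihood adds $\kappa w$ to $\rho$. By \eqref{eq:weight}, $w'$ is bounded outside $[-1,1]$. So $K$ stays finite, and the proof is unchanged, whenever $w'$ is also bounded on $[-1,1]$, as it is for every $C^1$ weight. A bounded temperature $\tau_t$ in front of the guidance multiplies $M$ by $\sup_t|\tau_t|$.

\item \textbf{The reweighted prior.} Let $p_\delta$ be the noised prior and let $\pi_{\by}\propto e^{-\ell_{\by}(\cdot,\delta)}p_\delta$. In general this differs from the law of the sampler, but it is also outlier-robust. The prior has compact support, so $p_\delta$ has all exponential moments. Put $A=\int e^{M\|\bx\|}\dd p_\delta$ and $H(\bx)=Ae^{M\|\bx\|}$. By \eqref{eq:M}, $|\ell_{\by}(\bx,\delta)-\ell_{\by}(\boldsymbol{0},\delta)|\le M\|\bx\|$, and by Jensen's inequality $\int e^{-M\|\bx\|}\dd p_\delta\ge1/A$. Hence $1/H\le\mathrm{d}\pi_{\by}/\mathrm{d}p_\delta\le H$ for every $\by$, and
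\[
\sup_{\by_*,\by}\KL(\pi_{\by_*}\|\,\pi_{\by})\le2\int H\log H\dd p_\delta<\infty .
\]
\end{itemize}

\end{document}
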